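# Merging versus Ensembling over All Learners: The Transition Point Is Information-Theoretic

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction model can be trained on several studies by merging their rows or by ensembling study-specific models. For given linear learners, merging is known to be better below some level of cross-study heterogeneity, and ensembling above it. This leaves open whether other learners could reverse the comparison. We show that, in the minimax sense, they cannot.

We consider $K\ge2$ equally sized studies from a linear mixed effects model, with arbitrarily correlated random effects and a number of predictors proportional to the study size. We compare the best of all algorithms trained on the merged data with the best ensemble of arbitrary base learners. Asymptotically, their worst-case errors change order exactly once, at an explicit point. Below it, merged ridge regression beats every ensemble. Above it, a ridge ensemble beats every merged learner, including computationally unbounded learners that try to recover the study labels. For Gaussian predictors and unrestricted fixed effects, the transition occurs where heterogeneity equals the estimation error of least squares in one study, and generalized cross-validation identifies the better strategy from as few as two studies.

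## 1. Introduction

When several studies record the same outcome and predictors, the relationship between them usually varies from study to study. An analyst who wants to predict well in a future study must decide how to use the collection. One strategy is to merge the datasets and give the result to a learning algorithm. Another is to train a model in each study and combine the predictions. Patil and Parmigiani (2018) found empirically that the first strategy is better when the studies are similar and the second when they are not.

Guan, Parmigiani and Patil (2019) explained this for least squares and ridge regression with fixed penalties and weights. Under a mixed effects model, they derived a transition point in the variance of the random effects. Their simulations placed the transition points of the lasso and of neural networks nearby, while random forests behaved differently. Shyr et al. (2022) extended the calculation to boosting with linear learners. Ramchandran and Mukherjee (2021, 2026) treated least squares, random forests and ridge regression when only the predictor distribution varies. For homogeneous data, Dobriban and Sheng (2020) found the optimal weights and penalties of a high-dimensional ridge ensemble, and Dicker (2016) proved that ridge regression is asymptotically minimax in a single study.

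The existing transition points compare two versions of one algorithm. They do not say whether the loser failed because of the strategy or because of the algorithm. The distinction matters most for merging. A merged dataset is a mixture of linear regressions, and the components of such a mixture can be estimated without labels (Chen, Yi and Caramanis, 2014; Zhang, Mondelli and Venkataramanan, 2022; Tan and Venkataramanan, 2023). This becomes easier as heterogeneity grows. A flexible merged learner might therefore recover the studies and win in the very region assigned to ensembling.

In this paper, we compare the two strategies after optimizing over all learners on both sides. We prove that there is still a single transition point, and we compute it for every number of studies, every ratio of sample size to dimension, and every signal strength. The main step is a lower bound for all merged learners. It has to hold even where a linear fit is not the best merged learner, and we show that such cases occur. The fixed-point equation behind the bound is known from Bayes-optimal multi-index models (Aubin et al., 2018). Our main new ingredient is a Fisher information inequality that compares every solution of this equation with the optimal ensemble.

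## 2. Problem Definition

### 2.1 General Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\preceq$ for the positive semidefinite order, and $\mathbf 1$ for a vector of ones. For $a,b>0$, let
$$a\parallel b=\frac{ab}{a+b}.$$
For a random vector or matrix $\xi$, let $\operatorname{mmse}(\xi\mid D)=E\|\xi-E[\xi\mid D]\|^2$.

### 2.2 Data Generating Model

There are $K\ge2$ studies $D_k=(X_k,Y_k)$, each with $n$ individuals and $p$ predictors. The merged data $(X,Y)$ have $N=Kn$ rows. We assume
$$Y_k=X_k(\beta+\gamma_k)+\epsilon_k. \tag{1}$$
The predictors, random effects and errors are mutually independent, and satisfy the following conditions.

- The predictor vectors are independent copies of $\Sigma^{1/2}z$, where $\Sigma$ is any positive definite matrix. The entries of $z$ are i.i.d. from a fixed symmetric law with variance one and finite fourth moment.
- The random effects $\gamma_k$ are i.i.d. with mean zero and covariance $G$. The matrix $G$ may be singular and need not be diagonal.
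- The errors are i.i.d. with mean zero and variance $\sigma^2>0$.

Let $\Theta(B,h)$ contain all choices of $\beta$, random effects law and error law with
$$\beta^T\Sigma\beta\le B,\qquad \operatorname{tr}(G\Sigma)\le h.$$
Thus $B$ and $h$ bound the outcome variance due to the fixed and the random effects. When $\Sigma=I$, the heterogeneity measure of Guan et al. is $\operatorname{tr}(G)/p$. All limits are taken as $p\to\infty$ and $n/p\to\alpha\in(0,\infty)$, with $K,\sigma^2,B$ and $h>0$ fixed.

### 2.3 Merged and Ensemble Learners

A learner returns a prediction function $\hat f$ that is square integrable under the predictor law.

A *merged learner* is any measurable procedure applied to the $N$ rows in uniformly random order, without study labels. Examples include the lasso, random forests, neural networks, mixtures of regressions, and ensembles built on clusters estimated from the merged data.

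An *ensemble learner* has the form $\hat f=\sum_k w_k\hat f_k$. Here the $w_k$ are real constants and $\hat f_k$ is any measurable procedure applied to $D_k$. Proposition 1 below allows estimated weights.

Learners of either kind may know $K,\sigma^2,B,h$ and the predictor law. We place no limit on computation.

### 2.4 Performance Metric

For an individual $(x_0,y_0)$ from a new study,
$$E\{y_0-\hat f(x_0)\}^2=\sigma^2+\operatorname{tr}(G\Sigma)+\mathcal R(\hat f),\qquad \mathcal R(\hat f)=E\{\hat f(x_0)-x_0^T\beta\}^2 .$$
Only the risk $\mathcal R$ depends on the learner. We compare
$$\mathcal R^*_{\rm merge}=\inf_{\hat f\ \text{merged}}\ \sup_{\Theta(B,h)}\mathcal R(\hat f),\qquad
\mathcal R^*_{\rm ens}=\inf_{\hat f\ \text{ensemble}}\ \sup_{\Theta(B,h)}\mathcal R(\hat f).$$

## 3. Results

### 3.1 Overview

Theorem 1 gives the transition point for $0<B<\infty$, and Proposition 1 extends its ensemble bound to stacking. Theorem 2 treats $B=\infty$, where least squares replaces ridge regression. Proposition 2 shows that nonlinear merged learners can improve on least squares, and Corollary 1 gives a decision rule. All proofs are in Appendix A.

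Define
$$F_{\rm ens}(t)=(B+h)\parallel t,\qquad F_{\rm merge}(t)=\frac{K-1}{K}\,h+\frac{(KB+h)\parallel t}{K},\qquad \rho(t)=B\parallel\frac{h+t}{K}.$$
Let $t_{\rm ens}$ and $t_{\rm merge}$ be the unique positive solutions of
$$\alpha t_{\rm ens}=\sigma^2+F_{\rm ens}(t_{\rm ens}),\qquad \alpha t_{\rm merge}=\sigma^2+F_{\rm merge}(t_{\rm merge}). \tag{2}$$
Both equations reduce to quadratics. We use the ridge learners
$$\hat\beta_{\rm ens}=\frac{B(B+h+t_{\rm ens})}{(B+h)(KB+h+t_{\rm ens})}\sum_{k=1}^K\Big(X_k^TX_k+\frac{p\sigma^2}{B+h}\Sigma\Big)^{-1}X_k^TY_k, \tag{3}$$
$$\hat\beta_{\rm merge}=\frac{KB}{KB+h}\Big(X^TX+\frac{p\{K\sigma^2+(K-1)h\}}{KB+h}\Sigma\Big)^{-1}X^TY. \tag{4}$$

### 3.2 Main Results: Arbitrary Learners

**Theorem 1.** *Let $0<B<\infty$. With $t_{\rm ens}$ regarded as a function of $h$, the equation*
$$h(h+B)(h+KB)=t_{\rm ens}(h)\,(KB^2-h^2) \tag{5}$$
*has exactly one positive root $\tau$. Moreover:*

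1. *For every $h$, $\mathcal R^*_{\rm ens}\to\rho(t_{\rm ens})$. The worst-case risks of (3) and (4) tend to $\rho(t_{\rm ens})$ and $\rho(t_{\rm merge})$, respectively.*
2. *If $h\le\tau$, then $\mathcal R^*_{\rm merge}\to\rho(t_{\rm merge})\le\rho(t_{\rm ens})$, with equality exactly when $h=\tau$.*
3. *If $h>\tau$, then $\liminf\mathcal R^*_{\rm merge}>\rho(t_{\rm ens})$.*

So on each side of $\tau$, a ridge learner using one strategy beats all learners using the other, by a margin that does not vanish. The lower bounds are proved with Gaussian errors and Gaussian random effects with $G=(h/p)\Sigma^{-1}$. For $\Sigma=I$, this is the equal variances model of Guan et al. with a random effect on every predictor.

**Proposition 1.** *Suppose each study supplies a fixed number of base learners $\hat f_{kl}$. Let $\hat f=\sum_{k,l}w_{kl}\hat f_{kl}$, where the weights are arbitrary functions of all the labeled data. If $\sup_{\Theta(B,h)}E\sum_{k,l}|w_{kl}|\,\|\hat f_{kl}\|_{L^2}$ is bounded in $p$, then*
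$$\liminf\ \sup_{\Theta(B,h)}\mathcal R(\hat f)\ge\rho(t_{\rm ens}).$$

Estimating the weights by stacking therefore does not move the transition point, provided the summands stay bounded.

### 3.3 Special Case: Least Squares

Throughout this subsection the predictors are Gaussian, $\alpha>1$ and $B=\infty$. Let
$$\tau_{LS}=\frac{\sigma^2}{\alpha-1},\qquad t_{LS}=\frac{K\sigma^2+(K-1)h}{K\alpha-1}.$$
Note that $t_{LS}-\tau_{LS}$ has the sign of $h-\tau_{LS}$.

**Theorem 2.**

1. *For every $h$, $\mathcal R^*_{\rm ens}\to(h+\tau_{LS})/K$, and the equally weighted least squares ensemble attains this limit. The worst-case risk of merged least squares tends to $(h+t_{LS})/K$.*
2. *If $h\le\sqrt\alpha\,\tau_{LS}$, then $\mathcal R^*_{\rm merge}\to(h+t_{LS})/K$.*
3. *If $h>\tau_{LS}$, then $\liminf\mathcal R^*_{\rm merge}>(h+\tau_{LS})/K$.*

The transition point over all learners is thus $\tau_{LS}$ for every $K$. The two least squares learners require no knowledge of $\Sigma$, $\sigma^2$ or $h$. The next result shows that part 2 cannot hold for all $h$.

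**Proposition 2.** *There are constants $\alpha_K$ and $C_K$ such that, for $\alpha\ge\alpha_K$ and every $h$,*
$$\limsup\mathcal R^*_{\rm merge}\le\big(\sqrt{h/K}+C_K\sigma\big)^2 .$$

For large $h$ this bound is smaller than $(h+t_{LS})/K$. Clustering the merged data then improves on merged least squares. By part 3 of Theorem 2, it still loses to the simple average of study-specific fits.

The side of the transition point can be read from the generalized cross-validation scores of the least squares fits (Golub, Heath and Wahba, 1979). Writing RSS for a residual sum of squares, let
$$\mathrm{GCV}_{\rm merge}=\frac{\mathrm{RSS}_{\rm merge}}{N(1-p/N)^2},\qquad \mathrm{GCV}_{\rm sep}=\frac{\sum_k\mathrm{RSS}_k}{N(1-p/n)^2}.$$

**Corollary 1.** *Suppose the error law is fixed, $\gamma_k\sim N(0,G)$, $\operatorname{tr}(G\Sigma)\to h$, and the largest eigenvalue of $G\Sigma$ tends to zero. Then $\mathrm{GCV}_{\rm merge}\to\alpha t_{LS}$ and $\mathrm{GCV}_{\rm sep}\to\alpha\tau_{LS}$ in probability. If $h\ne\tau_{LS}$, the rule "ensemble when $\mathrm{GCV}_{\rm sep}<\mathrm{GCV}_{\rm merge}$" selects the strategy with smaller minimax risk with probability tending to one.*

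### 3.4 Interpretation

The quantity $\tau_{LS}$ is the limit of $\sigma^2p/(n-p-1)$, the error with which one study estimates its own coefficients. Ensembling is therefore preferable exactly when a study's coefficients lie farther from the population coefficients than from their own estimate, in mean square. With five observations per predictor, this happens once the random effects contribute a quarter as much variance as the errors. Setting $p=1$ in the same expression gives the univariate transition point that Guan et al. obtained as $K\to\infty$.

The function $\rho(t)$ is the Bayes risk for a normal mean with prior variance $B$, observed $K$ times with variance $h+t$. The two strategies differ only in the effective noise $t$. By (2), an ensemble pays for the estimation error within each study. Merging has a smaller estimation error, but it also pays $(K-1)h/K$ for treating the differences between studies as noise.

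Guan et al. suggested that, when $n<p$ and the weights sum to one, the bias of a ridge ensemble makes merging preferable for large $K$. This changes when the weights are unconstrained. By (5), ensembling wins whenever $h(h+B)\ge Bt_{\rm ens}(h)$. That condition holds for all large $h$ and does not involve $K$. The value of dropping the constraint on the weights was noted for homogeneous data by Dobriban and Sheng (2020).

## 4. Discussion

In model (1), the transition between merging and ensembling is a property of the two strategies. Merging discards study membership, ensembling restricts the predictor to be additive across studies, and $\tau$ is the heterogeneity at which these losses are equal. This gives a precise sense in which the transition point of tuned ridge regression applies beyond linear learners. A particular algorithm, such as a random forest, may have its own crossing elsewhere. On the wrong side of $\tau$, however, its worst-case risk exceeds that of ridge regression used with the other strategy.

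The results have several limitations. They are asymptotic and assume a linear signal, equal study sizes and a common predictor distribution. Some assumption like the last is needed: if the predictors reveal study membership, a merged learner can imitate any ensemble. The comparison is worst-case given $B$ and $h$, so known structure such as sparsity or low-rank random effects may change it. The learners (3) and (4) use the model parameters, although the least squares learners and the decision rule do not. Finally, we determine the ordering of the strategies for every $h$, but not the exact value of $\mathcal R^*_{\rm merge}$ for large $h$. Unequal study sizes and binary outcomes are natural next questions.

## Appendix A: Calculations and Proofs

### A.1 Reductions and the Transition Point

After a linear change of coordinates, we may assume $\Sigma=I$. For a prediction function $\hat f$, let $\hat b=E_{x_0}[x_0\hat f(x_0)]$. Bessel's inequality gives
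$$E_{x_0}\{\hat f(x_0)-x_0^T\beta\}^2\ge\|\hat b-\beta\|^2,\qquad \|\hat b\|\le\|\hat f\|_{L^2}.$$
The map $\hat f\mapsto\hat b$ is linear, so it preserves both classes of learners. It therefore suffices to study estimation of $\beta$ under squared error.

Let $\Pi_B$ denote the Bayesian model with $\beta\sim N(0,BI/p)$, $\gamma_k\sim N(0,hI/p)$ and Gaussian errors. For lower bounds we use $\Pi_{B_p}$ with $B_p=B(1-p^{-1/4})$. Under this prior, $\Pr(\|\beta\|^2\le B)\to1$.

For either function $F$ in (2), the ratio $\{\sigma^2+F(t)\}/t$ decreases strictly from $\infty$ to $0$. Hence each equation has a unique positive root, and
$$t\text{ exceeds that root}\iff \alpha t>\sigma^2+F(t). \tag{6}$$
Direct calculation gives
$$F_{\rm merge}(t)-F_{\rm ens}(t)=\frac{K-1}{K}\cdot\frac{h(h+B)(h+KB)-t(KB^2-h^2)}{(B+h+t)(KB+h+t)}.$$
Put $\nu(h)=t_{\rm ens}/(B+h)$. By (6), $t_{\rm merge}-t_{\rm ens}$ has the sign of
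$$h(h+KB)-\nu(h)(KB^2-h^2).$$
The function $\nu$ solves $\alpha\nu=\sigma^2/(B+h)+\nu/(1+\nu)$, so it is continuous and decreasing. The displayed expression is therefore negative at $0$, strictly increasing on $[0,\sqrt KB]$, and positive for $h\ge\sqrt KB$. Thus (5) has a unique positive root $\tau$, and
$$\operatorname{sign}(t_{\rm merge}-t_{\rm ens})=\operatorname{sign}(h-\tau). \tag{7}$$

### A.2 Risks of the Ridge Learners

Write $R_k=X_k^TX_k$ and $R=X^TX$. We use the following form of the Marchenko–Pastur law (Bai and Silverstein, 2010). Let $Z$ be $m\times p$ with i.i.d. standardized entries from a fixed law. If $m/p\to a$ and $\lambda/p\to s/b$, where $a,b,s>0$, then
$$\frac1pE\operatorname{tr}\{(Z^TZ+\lambda I)^{-1}Z^TZ\}\to\frac b{b+t},\quad\text{where } t>0\text{ solves } at=s+(b\parallel t). \tag{8}$$

Both (3) and (4) have the form $\sum_kL_kY_k$, with $L_k$ depending only on the predictors. Their error is a sum of three uncorrelated terms,
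$$\Big(\sum_kL_kX_k-I\Big)\beta+\sum_kL_kX_k\gamma_k+\sum_kL_k\epsilon_k.$$
The predictor law is invariant under signed permutations of coordinates, and the estimators are equivariant. The expected Gram matrices of the coefficients of $\beta$ and $\gamma_k$ are therefore multiples of $I$. So the risk equals $c_1\|\beta\|^2+c_2\operatorname{tr}G+c_3$ with $c_i\ge0$. Its supremum over $\Theta(B,h)$ equals its average under $\Pi_B$, which we now compute.

**Ensembling.** Let $\lambda=p\sigma^2/(B+h)$. Then
$$m_k:=E[\beta\mid D_k]=\frac B{B+h}(R_k+\lambda I)^{-1}X_k^TY_k=A_k\beta+\eta_k,\qquad A_k=\frac B{B+h}(R_k+\lambda I)^{-1}R_k.$$
The pairs $(A_k,\eta_k)$ are independent of each other and of $\beta$. We have $E\eta_k=0$ and $EA_k=\mu I$, where $\mu\to B/(B+h+t_{\rm ens})$ by (8). Put $c=\{1+(K-1)\mu\}^{-1}$. For each $k$,
$$r:=\beta-c\sum_jm_j=c(\beta-m_k)-c\sum_{j\ne k}\{(A_j-\mu I)\beta+\eta_j\}. \tag{9}$$
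Thus $E[r\mid D_k]=0$ for all $k$, and
$$E\|r\|^2=E\,r^T\beta=B(1-cK\mu)\to\rho(t_{\rm ens}). \tag{10}$$
The scalar $cB/(B+h)$ converges to the weight in (3). Hence (3) has the same limiting risk.

**Merging.** Put $b=B+h/K$, $\theta=B/b$ and $s=\sigma^2+(K-1)h/K$. Let $\lambda=ps/b$ and $Q=(R+\lambda I)^{-1}$. The Bayes risk of (4) is
$$B-\frac{2\theta B}pE\operatorname{tr}(QR)+\theta^2E\Big[\frac Bp\operatorname{tr}(Q^2R^2)+\frac hp\sum_k\operatorname{tr}(Q^2R_k^2)+\sigma^2\operatorname{tr}(Q^2R)\Big].$$
Given the unordered rows $x_1,\dots,x_N$, two distinct rows share a study with probability $\pi=(n-1)/(N-1)\to1/K$. Consequently
$$E\sum_k\operatorname{tr}(Q^2R_k^2)=\pi E\operatorname{tr}(Q^2R^2)+(1-\pi)E\sum_i\|x_i\|^2x_i^TQ^2x_i. \tag{11}$$
Since $x_i^TQ^2x_i\le1/\lambda$ and $E|\|x_i\|^2/p-1|\to0$, the last expectation is $pE\operatorname{tr}(Q^2R)+o(p)$. The expected bracket is therefore
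$$\frac bpE\operatorname{tr}(Q^2R^2)+sE\operatorname{tr}(Q^2R)+o(1)=\frac bpE\operatorname{tr}(QR)+o(1).$$
By (8), $E\operatorname{tr}(QR)/p\to b/(b+t_{\rm merge}/K)$. The risk tends to $B-B^2/(b+t_{\rm merge}/K)=\rho(t_{\rm merge})$.

### A.3 Lower Bound for Ensembles

Work under $\Pi_{B_p}$, and define $r$ by (9) with $B_p$ in place of $B$. The limit (10) is unchanged. We claim that, uniformly over unit vectors $e$ that are functions of one study $D_k$,
$$E(e^Tr)^2=O(1/p). \tag{12}$$

We bound the terms of (9) in turn. Gaussian conditioning gives $\operatorname{Cov}(\beta\mid D_k)\preceq BI/p$. For $j\ne k$, the vector $\eta_j$ is independent of $D_k$, and its covariance is a multiple of $I$ with bounded trace.

For the remaining term, deleting a row $x$ from study $j$ changes $A_j$ by $\lambda Q_-xx^TQ_-$ times a scalar of modulus at most one. Here $Q_-$ is the resolvent without that row. It is independent of $x$ and has operator norm at most $1/\lambda$. The Efron–Stein inequality and the fourth moment assumption give
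$$\operatorname{Var}(e^TA_je')=O(n/\lambda^2)=O(1/p)$$
for fixed unit vectors $e,e'$. Since $A_j$ is independent of $(\beta,D_k)$, this proves (12).

**Proof of Proposition 1.** Write $\hat b=\sum w_{kl}\hat b_{kl}$. The sum $\sum|w_{kl}|\|\hat b_{kl}\|$ is bounded in probability. Applying (12) to the direction of each $\hat b_{kl}$ shows that $r^T\hat b\to0$ in probability.

For $\delta>0$, the event $\Omega=\{\|\beta\|^2\le B,\ |r^T\hat b|\le\delta\}$ therefore has probability tending to one. Since $\|\beta-\hat b\|^2\ge2r^T(\beta-\hat b)-\|r\|^2$,
$$\sup_{\Theta(B,h)}\mathcal R\ge E[(2r^T\beta-\|r\|^2)1_\Omega]-2\delta\to\rho(t_{\rm ens})-2\delta.$$
The limit uses (10) and the bounded fourth moments of $\|r\|$ and $\|\beta\|$. Let $\delta\downarrow0$. ∎

**Proof of Theorem 1, part 1.** Consider an ensemble $\sum_kw_k\hat b_k(D_k)$. We may assume that its worst-case risk is at most $B$, since $\rho<B$. Let $\phi=K^{-1}\sum_lw_l\hat b_l$. Then $\sum_k\phi(D_k)$ is the average of the ensemble over cyclic relabelings of the studies. By Jensen's inequality, it has no larger risk.

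For fixed $\beta$, its risk equals $\|KE\phi(D_1)-\beta\|^2+K\operatorname{tr}\operatorname{Cov}\phi(D_1)$. Hence $E\|\phi(D_1)\|^2$ is bounded uniformly over $\Theta(B,h)$ and $p$, and Proposition 1 applies. Section A.2 supplies the upper bounds. ∎

### A.4 Lower Bound for Merged Learners

We continue under $\Pi_{B_p}$. Let $W$ be the $p\times K$ matrix with columns $\beta+\gamma_k$. Its rows are i.i.d. $N(0,\Lambda_p/p)$, where
$$\Lambda_p=hI+B_p\mathbf 1\mathbf 1^T\to\Lambda=hI+B\mathbf 1\mathbf 1^T.$$
An *unlabeled row* $(x,y)$ comes from a uniformly chosen hidden study. Given $u=W^Tx$, its outcome has density and score
$$q(y\mid u)=\frac1K\sum_k\varphi_{\sigma^2}(y-u_k),\qquad s(y,u)=\nabla_u\log q(y\mid u),$$
where $\varphi_v$ is the $N(0,v)$ density. Note that $\|s(y,u)\|\le\max_k|y-u_k|/\sigma^2$.

The proof has three steps. Lemma 1 passes to i.i.d. rows with weak side information. Lemma 2 derives an equation for the posterior error matrix. Lemma 3 compares all solutions of that equation with the ensemble.

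Let $n_0=\lceil p^{2/3}\rceil$ and $m=K(n-n_0)$. Let $D$ consist of $m$ unlabeled rows, independent given $W$. Let $U_\lambda=\sqrt{\lambda p}\,W+Z$, where $Z$ is an independent standard Gaussian matrix. Let $\mathcal F$ be the $\sigma$-field generated by $(D,U_\lambda)$, and let $\mathcal F_+$ also include one further unlabeled row $(x,y)$. Define
$$\hat W=E[W\mid\mathcal F],\quad \Delta=W-\hat W,\quad V_p=E[\Delta^T\Delta\mid\mathcal F],\quad C=\operatorname{Cov}(\operatorname{vec}W\mid\mathcal F).$$
Define $\hat W_+,\Delta_+,V_+$ in the same way from $\mathcal F_+$. A weak Gaussian channel such as $U_\lambda$ is a standard device for making posterior overlaps concentrate (Barbier, 2021).

**Lemma 1.** *There is a sequence $\lambda=\lambda_p\to0$ for which $E\|C\|^2\to0$, $E\|\hat W_+-\hat W\|^2\to0$, and, with $\theta=KB/(KB+h)$,*
$$\mathcal R^*_{\rm merge}\ge\Big(B\parallel\frac hK\Big)+\frac{\theta^2}{K^2}E[\mathbf 1^TV_p\mathbf 1]-o(1). \tag{13}$$

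**Proof.** Let $S$ consist of the numbers $c_k$ of rows of $D$ from each study, $Kn_0$ fresh labeled rows from each study, and the row $(x,y)$.

The event $\{\max_kc_k\le n\}$ is independent of $(\beta,W)$ and has probability tending to one. On this event, add $n-c_k\le Kn_0$ fresh rows from study $k$ to $D$, and shuffle. Given $(\beta,W)$, the result has exactly the law of the merged data. A merged estimator may be projected onto the ball $\|b\|^2\le B$ without increasing its worst-case risk, after which events of vanishing probability contribute $o(1)$. Hence
$$\mathcal R^*_{\rm merge}\ge\operatorname{mmse}(\beta\mid D,S)-o(1).$$

Each fresh row carries at most $\frac12\log\{1+(B+h)/\sigma^2\}$ nats about $W$. The counts have entropy $O(\log p)$. Thus the conditional mutual information satisfies $I(W;S\mid D)=O(p^{2/3})$.

For a random vector $\xi$ with finite moments and $U=\sqrt a\,\xi+Z$, we use the identities
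$$\frac d{da}I(\xi;U)=\tfrac12\operatorname{mmse}(\xi\mid U),\qquad \frac d{da}\operatorname{mmse}(\xi\mid U)=-E\|\operatorname{Cov}(\xi\mid U)\|^2$$
(Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009). Put
$$d(\lambda)=\operatorname{mmse}(W\mid\mathcal F)-\operatorname{mmse}(W\mid\mathcal F,S)=E\|E[W\mid\mathcal F,S]-\hat W\|^2 .$$
Apply the identities conditionally. Since $U_\delta$ is independent of $(D,S)$ given $W$,
$$\frac p2\int_0^\delta d(\lambda)\,d\lambda=I(W;U_\delta\mid D)-I(W;U_\delta\mid D,S)=I(S;U_\delta\mid D)\le I(S;W\mid D),$$
$$p\int_0^\delta E\|C\|^2\,d\lambda\le E\|W\|^2\le K(B+h).$$
Take $\delta=p^{-1/6}$. Then some $\lambda_p\le\delta$ satisfies $d(\lambda_p)+E\|C\|^2=O(p^{-1/6})$. Since $S$ includes $(x,y)$, we also have $E\|\hat W_+-\hat W\|^2\le d(\lambda_p)$.

Finally, let $\theta_p=KB_p/(KB_p+h)$. The vector $\beta-\theta_pW\mathbf 1/K$ is independent of $(W,\mathcal F,S)$ and has mean squared norm $B_p\parallel(h/K)$. Therefore
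$$\operatorname{mmse}(\beta\mid D,S)\ge\Big(B_p\parallel\frac hK\Big)+\theta_p^2\operatorname{mmse}(W\mathbf 1/K\mid\mathcal F,S).$$
Dropping $S$ changes the last mmse by at most $d(\lambda_p)$. This proves (13). ∎

For a $K\times K$ matrix $V$ with $0\preceq V\preceq\Lambda$, consider the experiment
$$\omega\sim N(0,\Lambda-V),\qquad \xi\sim N(0,V)\text{ independent of }\omega,\qquad y\sim q(\cdot\mid\omega+\xi). \tag{14}$$
Define its score and Fisher information by
$$g=E[s(y,\omega+\xi)\mid\omega,y]=\nabla_\omega\log\sum_k\varphi_{\sigma^2+V_{kk}}(y-\omega_k),\qquad J(V)=E[gg^T].$$
Equation (15) below is the state evolution fixed-point equation of Aubin et al. (2018) for this channel. We need it for the posterior itself, so we derive it directly by the cavity method (Mézard, 1989).

**Lemma 2.** *Every subsequential limit in distribution of $V_p$ is supported on matrices $0\preceq V\preceq\Lambda$ that satisfy*
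$$V=\{\Lambda^{-1}+K\alpha J(V)\}^{-1}. \tag{15}$$

**Proof.** *Step 1: inner products.* Let $\Delta'$ be a conditionally independent copy of $\Delta$ given $\mathcal F$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$E\|\Delta^T\Delta'\|^2\le KE\|C\|^2\to0,\qquad E\|\Delta^T\hat W\|^2\le KE[\|C\|\,\|\hat W\|^2]\to0 .$$
Also $W^TW\to\Lambda$ in $L^2$, and $V_p=E[W^TW\mid\mathcal F]-\hat W^T\hat W$, with the same formula for $V_+$. It follows that, in probability,
$$\hat W^T\hat W-(\Lambda-V_p)\to0,\qquad \Delta^T\Delta-V_p\to0,\qquad V_+-V_p\to0 .$$

*Step 2: the extra row.* Put $\omega_p=\hat W^Tx$ and $\xi_p=\Delta^Tx$. Comparing characteristic functions coordinate by coordinate gives, for fixed $a\in\mathbb R^p$,
$$|Ee^{ia^Tx}-e^{-\|a\|^2/2}|\le\text{const}\cdot\sum_j|a_j|^3. \tag{16}$$
By Jensen's inequality, the absolute cubes of the entries of $\hat W$ and $\Delta$ have expected sum $O(p^{-1/2})$. The vector $x$ is independent of $(W,\mathcal F)$. Take a subsequence along which $V_p$ converges in distribution to $V$. By Step 1 and (16), $(V_p,\omega_p,\xi_p,y)$ converges in distribution to $(V,\omega,\xi,y)$, which follows (14) given $V$.

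We also need the conditional law $\mu_p$ of $\xi_p$ given $(\mathcal F,x)$. We use the two-copy argument of Diaconis and Freedman (1984). Let $\chi$ be the characteristic function of $\mu_p$ at $a\in\mathbb R^K$. Step 1 and (16) give
$$E[\chi\mid\mathcal F]=e^{-a^TV_pa/2}+o_P(1),\qquad E[|\chi|^2\mid\mathcal F]=E[e^{ix^T(\Delta-\Delta')a}\mid\mathcal F]=e^{-a^TV_pa}+o_P(1).$$
Hence $\chi-e^{-a^TV_pa/2}\to0$ in $L^2$.

The second moment of $\mu_p$ is bounded in probability. Laws with second moment below a given constant form a compact set in the Wasserstein-1 metric, and they are determined by their characteristic functions at rational points. Thus the Wasserstein-1 distance between $\mu_p$ and $N(0,V_p)$ tends to zero in probability.

By Bayes' formula,
$$\hat\xi_p:=E[\xi_p\mid\mathcal F_+]=\frac{\int\xi\,q(y\mid\omega_p+\xi)\,\mu_p(d\xi)}{\int q(y\mid\omega_p+\xi)\,\mu_p(d\xi)}.$$
Since $q$ is bounded, positive and continuous, this ratio is continuous in $(\mu_p,\omega_p,y)$. At $\mu_p=N(0,V)$, Gaussian integration by parts shows that it equals $Vg$. So $\hat\xi_p$ converges to $Vg$ jointly with the other variables.

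*Step 3: integration by parts under the posterior.* Index the $m+1$ rows of $\mathcal F_+$ by $i$, and put $s_i=s(y_i,W^Tx_i)$. The log posterior density $L$ of $W$ has gradient
$$\nabla L=-pW(\Lambda_p^{-1}+\lambda I)+\sqrt{\lambda p}\,U_\lambda+\sum_ix_is_i^T.$$
The posterior has Gaussian tails, so $E[\Delta_+^T\nabla L\mid\mathcal F_+]=-pI$. That is,
$$I-V_+(\Lambda_p^{-1}+\lambda I)=-\frac1p\sum_iE[\Delta_+^Tx_is_i^T\mid\mathcal F_+].$$
Multiply by $\psi(V_+)$, where $\psi$ is bounded and continuous, and take expectations. The rows are exchangeable, and $\Delta_+^Tx=\xi_p-\hat\xi_p$. Hence
$$E\big[\psi(V_+)\{I-V_+(\Lambda_p^{-1}+\lambda I)\}\big]=\frac{m+1}pE\big[\psi(V_+)(\hat\xi_p-\xi_p)\,s(y,\omega_p+\xi_p)^T\big].$$

The variables $\xi_p$, $\hat\xi_p$ and $s$ are bounded in $L^4$, and $V_+$ is bounded in $L^2$. We may therefore pass to the limit. In (14), $E[s\mid\omega,\xi]=0$ and $E[s\mid\omega,y]=g$. We obtain
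$$E[\psi(V)(I-V\Lambda^{-1})]=K\alpha E[\psi(V)VJ(V)].$$
Since $\psi$ is arbitrary, (15) holds almost surely. ∎

We do not need (15) to have a unique solution. The next lemma shows that a solution either does no better than merged ridge regression or does strictly worse than the ensemble.

**Lemma 3.** *There is a number $t$, with either $t=t_{\rm merge}$ or $t>t_{\rm ens}$, such that every solution of (15) satisfies $\mathbf 1^TV\mathbf 1/K\ge(KB+h)\parallel t$.*

**Proof.** *Step 1: the least solution.* Suppose $V\preceq V'$. Couple the two experiments (14) so that they share $\omega+\xi$ and $y$, with $\omega=\omega'+\eta$ for an independent $\eta\sim N(0,V'-V)$. Then $g'=E[g\mid\omega',y]$, so $J(V')\preceq J(V)$.

The right side of (15) is therefore an increasing map of $\{0\preceq V\preceq\Lambda\}$ into itself. It is continuous by dominated convergence, and it commutes with permutations of the studies. Its iterates from $0$ increase to a permutation-invariant solution $V_*$ that lies below every solution.

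Let $a_0$ be the eigenvalue of $V_*$ on $\mathbf 1$, and let $a\in(0,h]$ be its eigenvalue on $\mathbf 1^\perp$. Put
$$v=\sigma^2+\frac{a_0}K+\frac{K-1}Ka,\qquad t=v/\alpha. \tag{17}$$
The corresponding eigenvalues of $KvJ(V_*)$ are
$$j_0=vE(\mathbf 1^Tg)^2,\qquad j_1=\frac{Kv}2E(g_1-g_2)^2.$$
Equation (15) becomes
$$\frac1{a_0}=\frac1{KB+h}+\frac{j_0}t,\qquad \frac1a=\frac1h+\frac{j_1}t. \tag{18}$$

Let $\kappa$ be the hidden study in (14). Then $z=(y-\omega_\kappa)/\sqrt v$ is standard normal and independent of $(\omega,\kappa)$, and
$$\sqrt v\,g_k=E[z1_{\{\kappa=k\}}\mid\omega,y].$$
Thus $j_0\le1$, and
$$a_0\ge(KB+h)\parallel t>F_{\rm ens}(t). \tag{19}$$
Every solution has $\mathbf 1^TV\mathbf 1/K\ge a_0$, so it remains to locate $t$.

*Step 2: information about differences between studies.* Let $\zeta=(h-a)/v$. We show that
$$j_1\le1-(1+2\zeta)^{-1/2}\le\frac\zeta{1+\zeta}. \tag{20}$$
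Let $\iota=1_{\{\kappa=1\}}-1_{\{\kappa=2\}}$, so that $\sqrt v(g_1-g_2)=E[\iota z\mid\omega,y]$. Conditioning also on $|\iota|$ can only increase the second moment of this conditional expectation. The event $|\iota|=1$ has probability $2/K$. On it,
$$T:=\frac{y-(\omega_1+\omega_2)/2}{\sqrt v}=\iota d+z,\qquad d=\frac{\omega_1-\omega_2}{2\sqrt v}\sim N(0,\zeta/2),$$
with $\iota$ a uniform sign. We have $\iota z=\iota T-d$, and the conditional mean of $\iota$ given $(\omega,T)$ is $\tanh(dT)$. So $\iota z$ has conditional variance $T^2\operatorname{sech}^2(dT)$, and
$$j_1\le1-E[T^2\operatorname{sech}^2(dT)],$$
where the expectation is conditional on $|\iota|=1$.

Given $d$, the density of $T$ at $u$ is $\varphi_1(u)e^{-d^2/2}\cosh(du)$. Using $\operatorname{sech}u\ge e^{-u^2/2}$,
$$E[T^2\operatorname{sech}^2(dT)\mid d]=e^{-d^2/2}\int u^2\operatorname{sech}(du)\,\varphi_1(u)\,du\ \ge\ e^{-d^2/2}(1+d^2)^{-3/2}\ \ge\ e^{-2d^2}.$$
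Finally, $Ee^{-2d^2}=(1+2\zeta)^{-1/2}\ge(1+\zeta)^{-1}$. This proves (20).

*Step 3: the two cases.* Suppose first that $a=h$. Then all coordinates of $\omega$ coincide, so $z$ is a function of $(\omega,y)$ and $j_0=1$. Equations (17) and (18) reduce to $\alpha t=\sigma^2+F_{\rm merge}(t)$. Hence $t=t_{\rm merge}$.

Suppose instead that $a<h$. By (18) and (20),
$$\frac{h-a}{ah}=\frac{j_1}t\le\frac{h-a}{t(v+h-a)},\qquad\text{so}\qquad t(v+h-a)\le ah. \tag{21}$$
We claim that $a>F_{\rm ens}(t)$. If $a\ge a_0$, this follows from (19). If $a<a_0$, then $a<v$ by (17), and (21) gives $a>t>F_{\rm ens}(t)$.

Both $a$ and $a_0$ therefore exceed $F_{\rm ens}(t)$. By (17), $\alpha t>\sigma^2+F_{\rm ens}(t)$. By (6), $t>t_{\rm ens}$. ∎

**Proof of Theorem 1, parts 2 and 3.** The matrices $V_p$ are tight. Lemmas 1–3 and Fatou's lemma give
$$\liminf\mathcal R^*_{\rm merge}\ge\Big(B\parallel\frac hK\Big)+\frac{\theta^2}K\{(KB+h)\parallel t\}=\rho(t), \tag{22}$$
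where $t=t_{\rm merge}$ or $t>t_{\rm ens}$. The function $\rho$ is strictly increasing.

If $h\le\tau$, then $t_{\rm merge}\le t_{\rm ens}$ by (7), with equality only at $h=\tau$. So $t\ge t_{\rm merge}$ in both cases, and Section A.2 gives the matching upper bound. If $h>\tau$, then $t_{\rm merge}>t_{\rm ens}$, so $t>t_{\rm ens}$ in both cases. ∎

### A.5 Least Squares

**Proof of Theorem 2.** Since $E\operatorname{tr}R_k^{-1}=p/(n-p-1)$, the equally weighted ensemble has risk $\{\operatorname{tr}G+\sigma^2p/(n-p-1)\}/K$. Merged least squares has risk
$$\frac{\operatorname{tr}G}pE\sum_k\operatorname{tr}(R^{-2}R_k^2)+\sigma^2E\operatorname{tr}R^{-1}.$$
Apply (11) with $Q=R^{-1}$. Replacing each $\|x_i\|^2/p$ by one changes the risk by at most
$$hE\big[\max_i|\|x_i\|^2/p-1|\operatorname{tr}R^{-1}\big].$$
The maximum tends to zero in $L^2$. The trace is bounded in $L^2$, because each diagonal entry of $R^{-1}$ is distributed as $1/\chi^2_{N-p+1}$. As $E\operatorname{tr}R^{-1}\to1/(K\alpha-1)$, the worst-case risk tends to $(h+t_{LS})/K$.

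For the lower bounds, use $\Theta(B,h)\subset\Theta(\infty,h)$ and let $B\to\infty$ after $p\to\infty$. Then $t_{\rm ens}\to\tau_{LS}$, $t_{\rm merge}\to t_{LS}$, and $\rho(t)\to(h+t)/K$ locally uniformly. This proves part 1.

To preserve the strict inequality in this limit, consider the case $a<h$ of Lemma 3. With $v=\alpha t$, inequality (21) becomes
$$h>a\ge t+\frac{(\alpha-1)t^2}{h+t}. \tag{23}$$
Since $t\ge\sigma^2/\alpha$, we have $a\ge t+c_0$ for some $c_0>0$ not depending on $B$. Equations (17) and (19) then give $\alpha t\ge\sigma^2+c_0/2+F_{\rm ens}(t)$. It follows that $t\ge\tau_{LS}+c_1$ for all large $B$, with $c_1>0$ not depending on $B$. By (22),
$$\liminf\mathcal R^*_{\rm merge}\ge\frac{h+\min(t_{LS},\,\tau_{LS}+c_1)}K,$$
which proves part 3.

Inequality (23) also implies $h>\sqrt\alpha\,t$. If $h\le\sqrt\alpha\,\tau_{LS}$, the case $a<h$ is therefore impossible for large $B$. Then $t=t_{\rm merge}$ in (22), which proves part 2. ∎

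**Proof of Proposition 2.** Let $\delta=1/(4K^3)$. The slabs $\{x:|x^Tu|\le\delta\}$ with $\|u\|=1$ each have probability at most $\delta$, and they form a class of VC dimension $O(p)$. By the Vapnik–Chervonenkis bound, if $\alpha$ is large enough, then with probability tending to one no slab contains more than $2\delta N$ rows. On this event $\Omega$, every set of at least $N/K^3$ rows has Gram matrix at least $2\delta^3NI$.

The event $\Omega$ is determined by the merged predictors. On $\Omega$, minimize the residual sum of squares over all partitions of the rows into $K$ groups of size $n$, with one coefficient vector $\hat b_l$ per group. Return the average of the $\hat b_l$. Comparison with the true partition and coefficients shows that the fitted values lie within $2\|\epsilon\|$ of the true means.

The table of overlaps between true and fitted groups, divided by $n$, is doubly stochastic. It is therefore a convex combination of at most $K^2$ permutation matrices. So some permutation $\pi$ matches each study $k$ to a group sharing at least $n/K^2=N/K^3$ of its rows. Hence
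$$2\delta^3N\sum_k\|\hat b_{\pi(k)}-\beta-\gamma_k\|^2\le4\|\epsilon\|^2 .$$
The average $\bar\gamma$ of the random effects satisfies $E\|\bar\gamma\|^2\le h/K$. Minkowski's inequality bounds the contribution of $\Omega$ to the risk by $(\sqrt{h/K}+C_K\sigma)^2$.

Off $\Omega$, use merged least squares. The event $\Omega$ is invariant under rotations and under permutations of the rows. The risk calculation in the proof of Theorem 2 therefore applies with $1_{\Omega^c}$ inserted, and the Cauchy–Schwarz inequality shows that this contribution tends to zero. ∎

**Proof of Corollary 1.** Put $\delta_k=\gamma_k-\bar\gamma$. The assumptions give $K^{-1}\sum_k\|\delta_k\|^2\to(K-1)h/K$ in probability. Condition on the random effects. Let $O$ have orthonormal columns spanning the $\delta_k$, and let $d<K$ be their number.

The vector $e=Y-X(\beta+\bar\gamma)$ depends on $X$ only through $XO$, and $\|e\|^2/N\to\sigma^2+(K-1)h/K$. The vector $O^TX^Te$ has mean $n\sum_kO^T\delta_k=0$ and second moment of order $N$. So the projection of $e$ onto the columns of $XO$ is bounded in probability.

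After rotation, the other $p-d$ columns of $X$ are Gaussian and independent of $(XO,e)$. Adding them to the regression multiplies the residual sum of squares by a $\mathrm{Beta}\{(N-p)/2,(p-d)/2\}$ variable, which tends to $1-1/(K\alpha)$. Therefore
$$\mathrm{GCV}_{\rm merge}\to\frac{\sigma^2+(K-1)h/K}{1-1/(K\alpha)}=\alpha t_{LS}.$$
The same argument within each study, with $d=0$, gives $\mathrm{GCV}_{\rm sep}\to\sigma^2/(1-1/\alpha)=\alpha\tau_{LS}$. The last assertion follows from Theorem 2. ∎
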